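\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mcap}{M_{cap}}

\title{A Short Proof for Private Multi-Armed Bandits\\ in the Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tenenbaum, Kaplan, Mansour and Stemmer proved that $(\eps,\delta)$-differential privacy in the shuffle model adds only $O\big(k\sqrt{\log(1/\delta)}\,\log T/\eps\big)$ to the usual regret bounds for a $k$-armed bandit over $T$ rounds. We give a short proof of this theorem, with the smaller additive term $O(k\log T/\eps)$. The idea is to cap the negative part of each user's noise, so that the user can report its noisy reward as a number of identical messages. Privacy then follows from the memorylessness of the geometric distribution. The only result we quote is Hoeffding's inequality, which we apply once, to the rewards.
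\end{abstract}

\section{Introduction}

In the \textit{multi-armed bandit (MAB)} problem, a server offers one of $k$ arms to each of $T$ users, and each user draws a reward in $\{0,1\}$. Arm $a$ has an unknown mean reward $\mu_a$, which falls short of the best mean by a gap $\Delta_a$. The server wants to keep its regret, the expected sum of the gaps of the arms it offers, small.

A reward reveals something about the user who drew it, so one asks for \textit{differential privacy}~\cite{dmns}. If the users trust the server, this costs an additive $O(k\log T/\eps)$ in regret~\cite{ss}. If each user's report must be private on its own, it costs a factor of $1/\eps^2$~\cite{ren}. In the \textit{shuffle model}~\cite{prochlo,csuzz,efmrtt}, the users trust only a device that mixes their messages. The main theorem of Tenenbaum et al.~\cite{tkms} says that the cost is then additive again: for $\eps,\delta\in(0,1)$ there is an $(\eps,\delta)$-private algorithm whose regret is both
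\begin{equation}\label{eq:main}
O\Bigg(\sum_{a:\Delta_a>0}\frac{\log T}{\Delta_a}+\frac{k\sqrt{\log\frac1\delta}\,\log T}{\eps}\Bigg)
\quad\text{and}\quad
O\Bigg(\sqrt{kT\log T}+\frac{k\sqrt{\log\frac1\delta}\,\log T}{\eps}\Bigg).
\end{equation}

The hard part of the known proofs is to sum the rewards of a batch privately (see Table~\ref{tab}). A trusted server would just add the difference of two geometric variables to the sum~\cite{grs}. The users can split this noise among themselves, and if all their messages are identical, the shuffler reveals only the total number sent. The obstacle is that a user whose noise is negative may have to send a negative number of messages. Earlier protocols avoid it by changing the noise or by adding a second layer of masking, and both choices lengthen the analysis.

\begin{table}[ht]
\caption{Proofs of additive regret bounds in the shuffle model.}\label{tab}
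\centering\small
\begin{tabular}{llp{6.2cm}}
\toprule
\textbf{Proof} & \textbf{Additive term} & \textbf{What privacy rests on}\\
\midrule
Tenenbaum et al.~\cite{tkms} & $k\sqrt{\log(1/\delta)}\log T/\eps$ & Binomial likelihood ratios inside a Chernoff window, in two regimes of batch size\\
Chowdhury and Zhou~\cite{cz} & $k\log T/\eps$ & Modular sums, and the simulation of secure aggregation by a shuffler~\cite{cy}\\
This paper & $k\log T/\eps$ & Shifting a geometric variable by one\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}

We remove the obstacle directly. A user with reward $x$ and noise $g-h$ sends
\[
x+g+c-\min(h,c)
\]
identical messages, where $c=\lceil\log(1/\delta)/\eps\rceil$. This number is never negative. The negative parts $h$ of \emph{all} the users add up to a single geometric variable, so except with probability $\delta$ nobody reaches the cap $c$, whatever the batch size. The privacy proof thus needs no Chernoff bound, no estimate of likelihood ratios, no division into regimes and no secure aggregation.

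We run this mechanism inside a batched upper confidence bound (UCB) algorithm that remembers only the last batch of each arm. Each estimate then contains one noise term, and both bounds in~\eqref{eq:main} follow from one inequality, Equation~\eqref{eq:key}. This replaces the reward and error tapes, the accumulated noise and the split into small and large gaps of~\cite{tkms}.

The model is exactly that of~\cite{tkms}, but the algorithm is different, and it communicates more in large batches. For $\eps<1$, our users send $O(\log(2/\delta)/\eps)$ messages each in expectation, where theirs send two bits once the batch is large. The theorem places no limit on communication.

Section~\ref{sec:main} contains the entire proof. Appendix~\ref{app}, which that proof does not use, extends the method to $\delta=0$.

\subsection{Related work}

The term $O(k\log T/\eps)$ is not new. Chowdhury and Zhou~\cite{cz} obtained it, even for $\delta=0$, using the protocol of Cheu and Yan~\cite{cy}. Growing batches with forgetting were used for private bandits by Sajed and Sheffet~\cite{ss}, and were combined with UCB~\cite{acf} by Hu et al.~\cite{hu} and by Azize and Basu~\cite{ab}. Our server runs essentially the AdaP-UCB algorithm of~\cite{ab} with a known horizon, and our regret analysis is the standard argument by optimism.

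Splitting geometric noise into shares is due to Goryczka and Xiong~\cite{gx}, and Balle et al.~\cite{bbgn} used it in the shuffle model. The closest work to our mechanism is by Ghazi, Kumar, Manurangsi and Pagh~\cite{gkmp}, who count identical messages and point out the obstacle above. They offer two ways around it. One is Poisson or negative binomial noise, whose likelihood ratios are controlled only away from the tails and whose error grows as $\delta$ shrinks. The other uses messages of two signs, masked by a third source of noise. Ghazi, Kumar and Manurangsi~\cite{gkm} obtain $\delta=0$ from the second by padding the inputs and occasionally dropping them, building on~\cite{ggk}. Like~\cite{gkm}, we use one geometric variable for each direction of the privacy inequality, and our appendix borrows their dropping step. What we have not found in earlier work is the cap, which makes the second sign and the masking noise unnecessary.

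\section{Background and preliminaries}

Logarithms are natural, $T\ge2$ is known to the server, and $\rho=e^{-\eps}$.

\subsection{Shuffle-model privacy}

In a mechanism for $m$ users, every user applies the same randomized encoder to its own bit, independently, and obtains a finite list of messages. An analyzer receives all the messages in uniformly random order. The mechanism is \textit{$(\eps,\delta)$-shuffle differentially private (SDP)} if the shuffled lists $V,V'$ for any two inputs that differ in one bit satisfy
\[
P(V\in F)\le e^\eps P(V'\in F)+\delta\qquad\text{for every set }F.
\]

\subsection{Shuffle-model MAB}

\paragraph{Model and objective}
The server repeatedly chooses an arm $a\in[k]$ and a batch size $m$. Then $m$ new users draw independent $\mathrm{Bernoulli}(\mu_a)$ rewards and report them through one run of a shuffle mechanism. The process halts at the $T$'th pull. Let $a^*$ be an arm of largest mean $\mu^*$, let $\Delta_a=\mu^*-\mu_a$, and let $N_a$ count the pulls of $a$. The regret is $R(T)=\mathbb{E}\left[\sum_a\Delta_aN_a\right]$.\footnote{Rewards in $[0,1]$ reduce to this case by the standard step of replacing a reward $r$ with a $\mathrm{Bernoulli}(r)$ bit. The means are unchanged, and privacy follows by averaging over the bits.}

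\paragraph{Privacy}
As in~\cite{tkms}, a bandit algorithm is $(\eps,\delta)$-SDP if the mechanism of each of its batches is.

\subsection{Concentration bounds and geometric noise}

\begin{lemma}[Hoeffding's inequality~\cite{hoeffding}]\label{lem:hoeffding}
If $X\sim\mathrm{Binomial}(m,\mu)$ and $u\ge0$, then $P(|X-m\mu|>u)\le2e^{-2u^2/m}$.
\end{lemma}

We call $G$ \textit{geometric} if $P(G=j)=(1-\rho)\rho^j$ for $j=0,1,\ldots$. Then $P(G\ge j)=\rho^j$, and hence $P(G>u)\le e^{-\eps u}$ for all real $u\ge0$. Comparing consecutive probabilities gives
\begin{equation}\label{eq:shiftG}
P(G+1\in F)\le e^\eps P(G\in F)\qquad\text{for every }F\subseteq\mathbb{Z}.
\end{equation}

The power series of $\big(\frac{1-\rho}{1-\rho z}\big)^{1/m}$ has nonnegative coefficients, by the binomial series, and equals $1$ at $z=1$. It is therefore the generating function of a distribution $\mathcal P_m$ on the nonnegative integers, known as a P\'olya distribution. Multiplying generating functions shows that the sum of $m$ independent samples from $\mathcal P_m$ is geometric.

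\section{Differentially private MAB in the shuffle model}\label{sec:main}

We first give the summation mechanism, and then the bandit algorithm that calls it.

\subsection{$\Mcap$: Binary Summation with Capped Noise}

\subsubsection{Algorithm outline}

Each user adds one sample from $\mathcal P_m$ to its bit, subtracts another one capped at $c$, and adds $c$. It sends the result in unary. The analyzer counts the messages and removes the offsets.

\medskip
\begin{algorithm}[H]
\caption{$\Mcap$ for $m$ users}
Let $c=\lceil\log(1/\delta)/\eps\rceil$\;
\textbf{Encoder of user $i$, with bit $x_i$:} draw $g_i,h_i\sim\mathcal P_m$ independently, and send $x_i+g_i+c-\min(h_i,c)$ copies of the message $1$\;
\textbf{Analyzer:} return $\hat S=(\text{number of messages})-mc$\;
\end{algorithm}

\subsubsection{Analysis}

\begin{theorem}\label{thm:sum}
For all $m\ge1$, $\eps>0$ and $\delta\in(0,1)$, the mechanism $\Mcap$ is $(\eps,\delta)$-SDP. On any input with sum $s$, it satisfies $P(|\hat S-s|>u)\le2e^{-\eps u}$ for all $u\ge0$.
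\end{theorem}

\begin{proof}
Let $G=\sum_ig_i$, $H=\sum_ih_i$ and $D=\sum_i\min(h_i,c)$, so that
\[
\hat S=s+G-D.
\]
Both $G$ and $H$ are geometric, and $G$ is independent of $D$. The error bound follows from $-H\le\hat S-s\le G$.

For privacy, we check that $D$ satisfies~\eqref{eq:shiftG} up to $\delta$. For every $F\subseteq\mathbb Z$,
\begin{align}
P(D+1\in F)&\le P(H+1\in F,\ H+1\le c)+P(H\ge c)\nonumber\\
&\le e^\eps P(H\in F,\ H\le c)+\delta\nonumber\\
&\le e^\eps P(D\in F)+\delta.\label{eq:shiftD}
\end{align}
The first and third steps hold because $D=H$ whenever $H\le c$. The second applies~\eqref{eq:shiftG} to $H$ and the set $\{j\in F:j\le c\}$, and uses $\rho^c\le\delta$.

All messages are identical, so the shuffled list is a function of $\hat S$. Two inputs that differ in one bit have sums $s$ and $s+1$. Applying~\eqref{eq:shiftG} with $D$ fixed, and~\eqref{eq:shiftD} with $G$ fixed, we get
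\begin{align*}
P(s+1+G-D\in F)&\le e^\eps P(s+G-D\in F),\\
P(s+G-D\in F)=P\big(s+1+G-(D+1)\in F\big)&\le e^\eps P(s+1+G-D\in F)+\delta.
\end{align*}
These are the two directions of the privacy inequality.
\end{proof}

\subsection{SDP-UCB: Shuffle Differentially Private Upper Confidence Bounds}

\subsubsection{Algorithm outline}

The server keeps an index $U_a$ for each arm, computed from that arm's last batch alone. It gives the next batch to an arm of largest index, and doubles that arm's batch size. The error it allows in the sum of a batch of size $m$ is
\[
w(m)=\sqrt{m\log T}+\frac{2\log T}{\eps}.
\]

\begin{algorithm}[H]
\caption{SDP-UCB}
\textbf{Initialize:} $U_a\gets\infty$ and $m_a\gets1$ for all $a\in[k]$\;
\While{fewer than $T$ pulls have been made}{
Choose an arm $a$ with the largest $U_a$\;
Let $m_a$ new users pull $a$, halting at once if the $T$'th pull is reached\;
Run $\Mcap$ on their rewards to obtain $\hat S$\;
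Set $U_a\gets(\hat S+w(m_a))/m_a$, and then $m_a\gets2m_a$\;
}
\end{algorithm}

\subsubsection{Analysis}

\begin{theorem}\label{thm:regret}
For all $\eps>0$ and $\delta\in(0,1)$, SDP-UCB is $(\eps,\delta)$-SDP, and
\[
R(T)\le\min\Bigg\{\sum_{a:\Delta_a>0}\frac{64\log T}{\Delta_a},\ 8\sqrt{kT\log T}\Bigg\}+\frac{32k\log T}{\eps}+4.
\]
\end{theorem}

\begin{proof}
Privacy is given by Theorem~\ref{thm:sum}. For the regret, condition on the history before a reported batch. This fixes its arm $a$ and size $m$, and its rewards sum to a $\mathrm{Binomial}(m,\mu_a)$ variable. Lemma~\ref{lem:hoeffding} with $u=\sqrt{m\log T}$ and Theorem~\ref{thm:sum} with $u=2\log T/\eps$ show that
\begin{equation}\label{eq:clean}
|\hat S-m\mu_a|\le w(m)
\end{equation}
except with probability $4/T^2$. There are at most $T$ batches, so the \textit{clean event}, that~\eqref{eq:clean} holds for every reported batch, fails with probability at most $4/T$. Its failure contributes at most $4$ to the regret. We assume it from now on, so $U_{a^*}\ge\mu^*$ at all times.

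We claim that every arm $a$ satisfies
\begin{equation}\label{eq:key}
\Delta_aN_a\le8w(N_a)=8\sqrt{N_a\log T}+\frac{16\log T}{\eps}.
\end{equation}
This is clear if $N_a\le1$. Otherwise, consider the last time $a$ is chosen, and let $m$ be the size of its previous batch. At that time
\[
\mu^*\le U_{a^*}\le U_a\le\mu_a+2w(m)/m,
\]
where the second step is the choice of $a$ and the third is~\eqref{eq:clean}. Since $m\le N_a\le1+2+4+\cdots+2m<4m$, we get $\Delta_aN_a\le4m\Delta_a\le8w(m)\le8w(N_a)$, as claimed.

For the distribution-independent bound, sum~\eqref{eq:key} over the arms and use $\sum_a\sqrt{N_a}\le\sqrt{kT}$. For the distribution-dependent bound, let $\Delta_a>0$ and substitute $8\sqrt{N_a\log T}\le\Delta_aN_a/2+32\log T/\Delta_a$ into~\eqref{eq:key}. This gives $\Delta_aN_a\le64\log T/\Delta_a+32\log T/\eps$, which we again sum over the arms.
\end{proof}

\begin{corollary}[The main theorem of~\cite{tkms}]
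For all $\eps,\delta\in(0,1)$ there is an $(\eps,\delta)$-SDP algorithm that satisfies both regret bounds in~\eqref{eq:main}.
\end{corollary}

\begin{proof}
For $\delta\le1/2$ we have $\log(1/\delta)\ge\log2$, so Theorem~\ref{thm:regret} applies directly. It also applies for $\delta>1/2$ if $\log(1/\delta)$ is read as $\log(2/\delta)$, as in the mechanism of~\cite{tkms}.\footnote{The literal bound holds for $\delta>1/2$ too. Let each user with reward $1$ send one message with probability $1/2$, and let $\hat S$ be twice the number of messages. This is $(0,1/2)$-SDP, and Lemma~\ref{lem:hoeffding} gives~\eqref{eq:clean} with $w(m)=2\sqrt{m\log T}$. The proof of Theorem~\ref{thm:regret} then gives~\eqref{eq:main} with no privacy term at all.}
\end{proof}

\section{Conclusion and future work}

Once the negative noise shares are capped, a shuffler that only counts messages does the job of the trusted server's geometric mechanism, and the regret analysis is the same as with a trusted server. The parameter $\delta$ enters only through the cap, so it affects the number of messages but not the regret bound. The mechanism of~\cite{gkmp} reaches error $O(1/\eps)$ with close to one message per user in large batches. We do not know whether this can be proved as briefly.

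\appendix
\section{Capped noise with pure differential privacy}\label{app}

The main theorem is already proved. Here we show that the cap also gives the $\delta=0$ regret bound of Chowdhury and Zhou~\cite{cz} without simulating secure aggregation.

Let $q=T^{-2}$, and let $c$ now be the least positive integer with $\rho^c\le\eps^2T^{-3}$. Following~\cite{gkm}, each user pads its bit and occasionally drops it. User $i$ draws an independent $b_i\sim\mathrm{Bernoulli}(1-q)$ and sends
\[
b_i(c+x_i)+g_i+c-\min(h_i,c)
\]
identical messages. The analyzer subtracts $2mc$ from their total number.

\begin{theorem}
With this mechanism in place of $\Mcap$, SDP-UCB is $(\eps,0)$-SDP and satisfies the bound of Theorem~\ref{thm:regret} with the additive constant $5$ in place of $4$.
\end{theorem}

\begin{proof}
Define $G$, $H$ and $D$ as before. When every $b_i$ in a batch is $1$, its output is $s+G-D$, and the error bound of Theorem~\ref{thm:sum} holds for any $c$. The probability that some user in the whole run has $b_i=0$ is at most $Tq=1/T$, which adds at most $1$ to the regret.

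For privacy, fix a batch size $m\le T$ and let $f(d)=P(D=d)$. We first show that for every integer $d$,
\begin{equation}\label{eq:pure}
f(d)\le e^\eps f(d+1)+(e^\eps-1)\,q\,f(d-c).
\end{equation}
We may assume $d\ge0$. We split the event $D=d$ according to whether some $h_i$ reaches the cap.

\paragraph{No user reaches the cap.}
By the binomial series, the probabilities $p(j)$ of $\mathcal P_m$ satisfy $(j+1)p(j+1)=\rho(j+1/m)p(j)$. Write $\pi(v)=\prod_ip(v_i)$, and let $e_i$ be the $i$'th unit vector. For $v\in\{0,\ldots,c-1\}^m$ with sum $d$, the recurrence gives
\[
\rho(d+1)\pi(v)=\sum_i(v_i+1)\pi(v+e_i).
\]
Sum this over all such $v$. Each vector $y=v+e_i$ on the right lies in $\{0,\ldots,c\}^m$, has sum $d+1$, and appears with total coefficient at most $\sum_iy_i=d+1$. Hence $P(D=d,\ \max_ih_i<c)\le e^\eps f(d+1)$.

\paragraph{Some user reaches the cap.}
For each $i$, independence gives
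\[
P(D=d,\ h_i\ge c)=\frac{P(h_i\ge c)}{P(h_i=0)}\,P(D=d-c,\ h_i=0)\le\frac{\rho^c}{1-\rho}\,f(d-c),
\]
where the second step uses $0\le h_i\le H$. Summing over $i$ and using $m\rho^c\le\eps^2q\le(1-\rho)(e^\eps-1)q$ gives the second term of~\eqref{eq:pure}.

\medskip
Now consider two inputs that differ in one bit, say $x_1$. The output is $b_1(c+x_1)-D$ plus an independent term whose distribution does not depend on $x_1$, and
\[
P\big(b_1(c+x_1)-D=c-d\big)=(1-q)f(d+x_1)+qf(d-c).
\]
By~\eqref{eq:pure}, this probability for $x_1=0$ is at most $e^\eps$ times its value for $x_1=1$. Adding the independent term preserves the inequality. For the other direction, fix $D$ and all the $b_i$. Changing $x_1$ from $0$ to $1$ then either leaves the output unchanged or replaces $G$ by $G+1$, so~\eqref{eq:shiftG} applies.
\end{proof}

\end{document}
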